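# When Does Cross-Validation Find the True Model in Penalized IV? Sharp Endogeneity Thresholds for BRIDGE and Adaptive LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oracle theory of two-stage BRIDGE and adaptive LASSO assumes a deterministic penalty, but in practice the penalty is chosen by $K$-fold cross-validation. This paper shows that, with many irrelevant covariates, endogeneity decides whether the oracle property survives. Let $\sigma_u^2$ and $\sigma_\varepsilon^2$ be the structural and reduced-form error variances, and let the 1st stage be fitted once by least squares. Cross-validated BRIDGE with exponent $\gamma$ has the oracle property if
$$\sigma_u^2/\sigma_\varepsilon^2<1+(1-\gamma)K/(K-1),$$
even with more covariates than observations. Above this value, it keeps a positive fraction of the irrelevant covariates in every well-conditioned design. For adaptive LASSO the threshold is 1. Refitting the 1st stage in each training sample moves the threshold without removing it. Fitting it separately in the training and validation samples removes it.

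## 1 Introduction

A researcher with many endogenous covariates can replace them by their 1st stage fitted values and run a penalized regression. Kelekidou (2025) studies this procedure for the model
$$Y=X'\beta_0+u,\qquad E[u\mid Z]=0,$$
using the BRIDGE penalty $\sum_j|b_j|^\gamma$, $0<\gamma<1$, and the adaptive LASSO. The theorems in that paper concern deterministic tuning parameters. Its simulations use five-fold cross-validation on the fitted values, and in the largest designs BRIDGE always selects the true model. The exponent $\gamma$ appears to make little difference.

Fitted values are not ordinary regressors, however. Their estimation error is present in both the training and the validation sample, so the second can confirm noise found in the first. I ask how much endogeneity cross-validation tolerates before this happens, and how the answer depends on the penalty.

**Related literature:** Oracle results with deterministic tuning are due to Zou (2006) and Huang, Horowitz and Ma (2008) for exogenous covariates. Lin, Feng and Li (2015) prove selection results for two-stage estimators, and they also cross-validate on fitted values in practice.

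With a fixed number of covariates, $K$-fold cross-validation overfits with non-vanishing probability (Shao, 1993; Zhang, 1993). Feng and Yu (2019) obtain a form of selection consistency by giving most of the sample to validation. Chetverikov, Liao and Chernozhukov (2021) give rates for the cross-validated LASSO. Moscovich and Rosset (2022) show that preprocessing on the full sample can bias cross-validation.

In IV models, Peysakhovich and Eckles (2018) and Ma, Navjeevan and Salahub (2026) study the tuning of the 1st stage. Kang, Zhang, Cai and Small (2016) validate with the moment conditions instead of the prediction error. Bakhitov (2026) uses a criterion of the same kind and leaves its theory open. I know of no earlier theorem on model selection by a cross-validated 2nd stage.

**Contribution:** I consider three ways of handling the 1st stage during cross-validation. Each has an explicit index $\rho$, the regression coefficient of validation noise on training noise. BRIDGE has the oracle property when $\rho<(1-\gamma)/(2-\gamma)$, and this constant cannot be raised. In well-conditioned designs, adaptive LASSO has it if and only if $\rho\le0$.

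Above these thresholds, the error on the irrelevant coefficients has the same order as that of unpenalized two-stage least squares. Classical measurement error is enough to cause this. Validation by moment conditions has $\rho=0$, so the results justify it for every degree of endogeneity.

**Structure:** Section 2 defines the estimators and the three schemes. Sections 3 and 4 treat BRIDGE for $p<n$ and $p>n$, and Section 5 treats adaptive LASSO. Section 6 discusses implementation and Section 7 concludes. The proofs are in the Appendix.

## 2 Notation & Setup

For $i=1,\dots,n$, the model is
$$\text{1st stage: } X_i=\alpha'Z_i+v_i,\qquad\qquad \text{2nd stage: } Y_i=X_i'\beta_0+u_i.$$
The instruments $Z_i\in\mathbb R^q$ are fixed, $X_i\in\mathbb R^p$, and $\alpha$ has columns $\alpha_j$. Put $w_i=v_i'\beta_0$, so that the reduced-form error is $\varepsilon_i=u_i+w_i$. The support $S$ of $\beta_0$ has $k\ge1$ elements, and $m=p-k$. All dimensions may grow with $n$.

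Normalize $Z'Z/n=I_q$, and let $\Sigma_S=\alpha_S'\alpha_S$. Let $P$ be the projection on the columns of $\alpha_S$, and let $B=(I-P)\alpha_{S^c}$, with columns $B_j$. I write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|x\|_\gamma^\gamma=\sum_j|x_j|^\gamma$. The positive constants $c,C$ do not depend on $n$, and "wpa1" means with probability approaching one.

### 1st Stage

For a set $F$ of observations, let $\hat\alpha_F=(Z_F'Z_F)^{-1}Z_F'X_F$. All equations thus use the same $q$ instruments. These may be the union of the instruments that a selection-consistent method retains from a longer list.

### Cross-validation

For sets $T,F\subseteq[n]=\{1,\dots,n\}$, define
$$Q_{T,F}(b)=\frac n{|T|}\sum_{i\in T}(Y_i-Z_i'\hat\alpha_Fb)^2 .$$
The factor $n/|T|$ is the usual convention of keeping the penalty per observation fixed. The BRIDGE fit on $(T,F)$ is any global minimizer of $\frac12Q_{T,F}(b)+\lambda\|b\|_\gamma^\gamma$. The adaptive LASSO fit uses the penalty $\lambda\sum_j|b_j|/|\tilde\beta_j|$ instead, where $\tilde\beta$ minimizes $Q_{T,F}$.

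Fix $K\ge2$ and split the sample into equal folds $I_1,\dots,I_K$, with complements $T_\ell$. Let $\hat\beta_\ell(\lambda)$ be the fit on $(T_\ell,F_\ell)$, and set
$$CV(\lambda)=\sum_{\ell=1}^KQ_{I_\ell,F_\ell'}\big(\hat\beta_\ell(\lambda)\big).$$
The three schemes and their indices are as follows.

| Scheme | $F_\ell$ | $F'_\ell$ | Index $\rho$ |
|---|---|---|---|
| Plug-in | $[n]$ | $[n]$ | $\dfrac{\sigma_u^2-\sigma_\varepsilon^2}{\sigma_u^2+\sigma_\varepsilon^2/(K-1)}$ |
| Nested | $T_\ell$ | $T_\ell$ | $-\mathrm{Cov}(u_i,w_i)/\sigma_u^2$ |
| Separate | $T_\ell$ | $I_\ell$ | $0$ |

The plug-in scheme treats the fitted values as data, as in Lin et al. (2015) and Kelekidou (2025). The nested scheme repeats the whole procedure in each training sample. The separate scheme scores the held-out residual $Y-Xb$ after projecting it on the held-out instruments, in the manner of Kang et al. (2016).

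The candidates are $\lambda=n^{\gamma/2}\mu$ for BRIDGE and $\lambda=\mu$ for adaptive LASSO, where
$$\mu\in\{q^{-1}a_n^{\,i}:\ i=0,\dots,\lceil2\log^2n\rceil\},\qquad a_n=e^{1/\log n}.$$
This grid runs from far below the noise level to beyond $\lambda=n$. Let $\hat\lambda$ be any minimizer of $CV$ on it. The final estimator $\hat\beta$ is the fit on $([n],[n])$ at $\hat\lambda$, and $\hat S$ is its support.

The estimator has the *oracle property* if $\hat S=S$ wpa1 and, for all deterministic $\delta_n\ne0$,
$$\frac{\sqrt n\,\delta_n'(\hat\beta_S-\beta_{0S})}{\sigma_u(\delta_n'\Sigma_S^{-1}\delta_n)^{1/2}}\xrightarrow{d}N(0,1).$$

### Assumptions

- **A.1** The vectors $(u_i,v_i)$ are i.i.d. with mean zero. The sub-Gaussian norms of $u_i$, $\varepsilon_i$ and every $v_{ij}$ are at most $C$. The covariance matrix of $(u_i,\varepsilon_i)$ does not depend on $n$, and $\sigma_u,\sigma_\varepsilon>0$.
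- **A.2** $\max_i\|Z_i\|^2\le Cq$ and $\max_\ell\|Z_{I_\ell}'Z_{I_\ell}/|I_\ell|-I_q\|\le Cn^{-1/4}$.
- **A.3** $\max_j\|\alpha_j\|\le C$, and $0<b_0\le|\beta_{0j}|\le b_1$ for $j\in S$, with $b_0,b_1$ fixed.
- **A.4** $q+\log p\le n^{c_0}$, where $c_0>0$ is a small constant that depends only on $\gamma$. For adaptive LASSO, $c_0$ is an absolute constant.

A random split satisfies the second part of (A.2) wpa1, because the expected squared Frobenius norm of the difference is $O(q^2/n)$. Assumption (A.4) lets $p$ grow exponentially in a power of $n$. I have not optimized $c_0$.

## 3 BRIDGE for $p<n$

### Assumptions

- **B.1** The eigenvalues of $\alpha'\alpha$ lie in $[c,C]$.
- **B.2** $\log m/\log\log n\to\infty$.

Assumption (B.1) is the usual rank condition, and it implies $p\le q$. Assumption (B.2) asks for many irrelevant covariates relative to the size of the grid. Define
$$\rho_\gamma=\frac{1-\gamma}{2-\gamma}.$$

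**Theorem 3.1.** *Assume (A.1–A.4) and (B.1–B.2). If $\rho<\rho_\gamma$, cross-validated BRIDGE has the oracle property.*

**Theorem 3.2.** *Under the same assumptions, if $\rho>\rho_\gamma$, there is $c>0$ such that, wpa1,*
$$|\hat S\setminus S|\ge cm\qquad\text{and}\qquad\|\hat\beta_{S^c}\|^2\ge cm/n.$$

For the plug-in scheme, $\rho<\rho_\gamma$ is equivalent to
$$\frac{\sigma_u^2}{\sigma_\varepsilon^2}<1+\frac{K}{K-1}(1-\gamma).\tag{1}$$

One coordinate explains the constant. The BRIDGE thresholding rule is discontinuous (see Knight and Fu, 2000). A covariate with standardized training score $y$ enters with coefficient $2\rho_\gamma y$. Its validation score has conditional mean $\rho y$, so its entry changes the expected validation loss by $4\rho_\gamma(\rho_\gamma-\rho)y^2$.

The first irrelevant covariate to enter has $y^2$ of order $\log m$, so this change dominates the validation noise. A diverging cost of overfitting plays a similar role in the change-point work of Zou, Wang and Li (2020).

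The limit variance contains $\sigma_u^2$, as for ordinary two-stage least squares, whereas the statements in Kelekidou (2025) contain $\sigma_\varepsilon^2$. The difference is the first-order effect of estimating the 1st stage, and this same difference drives (1). No theorem of that paper is used below.

## 4 BRIDGE for $p>n$

With more covariates than instruments, (B.1) cannot hold. The following conditions replace it and allow any $p$ that satisfies (A.4).

### Assumptions

- **C.1** For some fixed $\eta\in(0,1)$ and all $h\in\mathbb R^p$,
$$\|h_S\|_\gamma^\gamma\le\eta\|h_{S^c}\|_\gamma^\gamma+Ck\|\alpha h\|^\gamma .$$
- **C.2** For $e\sim N(0,I_q)$, the number $\omega_n=E\max_j|B_j'e|$ satisfies $\omega_n^2/\log\log n\to\infty$.

Assumption (C.1) is an identification condition, an $\ell_\gamma$ form of the robust null space property (Foucart and Rauhut, 2013). Since
$$h_S=\Sigma_S^{-1}\alpha_S'\alpha h-\sum_{j\notin S}h_j\Sigma_S^{-1}\alpha_S'\alpha_j,$$
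it holds whenever $\|\Sigma_S^{-1}\|\le C$ and $\max_{j\notin S}\|\Sigma_S^{-1}\alpha_S'\alpha_j\|_\gamma^\gamma\le\eta$. This covers the partial orthogonality used by Kelekidou (2025), and it leaves the correlations among irrelevant covariates free.

By Sudakov's inequality, (C.2) holds if $m'$ columns of $B$ are a fixed distance apart and $\log m'/\log\log n\to\infty$. Under (B.1), the eigenvalues of the Schur complement $B'B$ lie in $[c,C]$. Hence (B.1–B.2) imply (C.1–C.2).

**Theorem 4.1.** *Assume (A.1–A.4) and (C.1–C.2). If $\rho<\rho_\gamma$, cross-validated BRIDGE has the oracle property. Moreover, all $K$ training fits $\hat\beta_\ell(\hat\lambda)$ have support $S$ wpa1.*

**Theorem 4.2.** *Under the same assumptions, if $\rho>\rho_\gamma$, then wpa1 some training fit $\hat\beta_\ell(\hat\lambda)$ contains an irrelevant covariate.*

In every such design, therefore, the probability that all $K+1$ fits select the true model changes from one to zero at $\rho_\gamma$. The separate scheme is always below this threshold.

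## 5 Adaptive LASSO for $p<n$

I return to (B.1–B.2), under which the initial estimator exists wpa1. Coefficients now enter continuously, and the margin created by the jump disappears.

**Theorem 5.1.** *Assume (A.1–A.4) and (B.1–B.2). Cross-validated adaptive LASSO has the oracle property if and only if $\rho\le0$. If $\rho>0$, it satisfies both inequalities of Theorem 3.2 wpa1.*

For the plug-in scheme, the condition is $\sigma_u^2\le\sigma_\varepsilon^2$. There is thus a range of endogeneity in which BRIDGE finds the true model and adaptive LASSO does not. The range widens as $\gamma$ decreases.

## 6 Computation

### Standard Errors and a Diagnostic

Define the residuals $\hat u=Y-X\hat\beta$ and $\hat\varepsilon=Y-Z\hat\alpha_{[n]}\hat\beta$.

**Proposition 6.1.** *Under the assumptions of Section 4 for BRIDGE, or Section 5 for adaptive LASSO, the sample second moments of $(\hat u_i,\hat\varepsilon_i)$ converge in probability to the covariance matrix of $(u_i,\varepsilon_i)$, whatever the value of $\rho$.*

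The researcher can therefore estimate $\rho$ even when selection has failed. Standard errors should be built from $\hat u$.

### Numerical Values

For $K=5$, the formulas give these thresholds.

| | $\gamma=0.2$ | $\gamma=0.5$ | $\gamma=0.8$ | Adaptive LASSO |
|---|---|---|---|---|
| Plug-in: $\sigma_u^2/\sigma_\varepsilon^2$ | 2 | 1.625 | 1.25 | 1 |
| Nested: $-\mathrm{Cov}(u_i,w_i)/\sigma_u^2$ | 4/9 | 1/3 | 1/6 | 0 |

Suppose that $v_i$ is classical measurement error, independent of $\varepsilon_i$, and put $r=\mathrm{Var}(w_i)/\sigma_\varepsilon^2$. Under (B.1–B.2), BRIDGE fails with the plug-in scheme when $r>(1-\gamma)K/(K-1)$. With the nested scheme it already fails when $r>1-\gamma$. Adaptive LASSO fails with both schemes for every $r>0$.

The nested scheme fails even though its validation data are independent of training. It measures how well $Z'\hat\alpha b$ predicts $Y$. False coefficients can improve that prediction by offsetting the error in $\hat\alpha$.

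## 7 Conclusion

Cross-validation on fitted values tolerates a definite amount of endogeneity, and the jump of the thresholding rule sets that amount. This gives a reason to prefer BRIDGE with small $\gamma$ when the fitted values are treated as data. Fitting the 1st stage separately in the training and validation samples makes both methods valid for every degree of endogeneity.

The results concern global minimizers and a common set of instruments whose number is at most a small power of $n$. They do not cover equation-specific instrument sets, local minimizers, or BRIDGE at exactly $\rho=\rho_\gamma$.

## Appendix

Let $N=q+\log p+\log^2n$. Call a quantity *moderate* if its norm is at most $N^L$ wpa1, and *negligible* if its norm is at most $N^Ln^{-a}$ wpa1. Here $L,a>0$ depend only on $\gamma$, and the bounds are uniform over the folds and grid points under discussion.

Positive powers of negligible quantities are negligible, and so are their products with moderate ones. Only finitely many such bounds occur below. The constant $c_0$ in (A.4) is chosen so that all of them tend to zero.

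I use Gaussian concentration and the Gaussian Poincaré inequality (Boucheron et al., 2013). For $e\sim N(0,I)$, these give $\varphi(e)=E\varphi(e)+O_p(\mathrm{Lip}\,\varphi)$ and $\mathrm{Var}\,\varphi(e)\le E\|\nabla\varphi(e)\|^2$. Throughout, $h=\sqrt n(b-\beta_0)$ and $\tau=\lambda/\sqrt n$.

### Gaussian approximation

Let $(E_\ell,W_\ell)$, $\ell\le K$, be independent pairs of centered Gaussian vectors in $\mathbb R^q$. Their coordinate pairs are i.i.d., with $K$ times the covariance matrix of $(\varepsilon_i,w_i)$. For a union of folds $T$, let $E_T$ and $W_T$ be the averages over the folds in $T$.

**Lemma 1.** *These vectors can be constructed so that, for all nonempty unions of folds $T$ and $F$,*
$$Q_{T,F}(b)=\text{const}+\|\tilde y-\tilde Ah\|^2,$$
*where $\max_j\|\tilde A_j-\alpha_j\|$ and $\tilde y-(E_T-W_F)$ are negligible.*

**Proof.** Put $G_T=Z_T'Z_T/|T|$ and $\bar\varepsilon_T=\sqrt n(Z_T'Z_T)^{-1}Z_T'\varepsilon_T$, and define $\bar w_F$ likewise. Projecting $Y_T$ on $Z_T$ gives the display with
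$$\tilde y=G_T^{1/2}(\bar\varepsilon_T-\bar w_F),\qquad\tilde A=G_T^{1/2}\hat\alpha_F .$$
By (A.2), $G_T-I$ is negligible. The $pq$ entries of $n^{-1/2}\sum_{i\in F}Z_iv_i'$ have bounded sub-Gaussian norms, so their maximum is moderate. This proves the claim about $\tilde A$.

For $\tilde y$, use Yurinskii's coupling (Pollard, 2002, Chapter 10, Theorem 10). Let $x_i$ be independent centered vectors in $\mathbb R^r$, and put $\theta=r\delta^{-3}\sum_iE\|x_i\|^3$. On a rich enough probability space, there is a Gaussian vector with the covariance of $\sum_ix_i$ whose distance from that sum exceeds $3\delta$ with probability at most $C\theta(1+|\log\theta|/r)$.

Apply this to the vector that stacks $Kn^{-1/2}Z_{I_\ell}'\varepsilon_{I_\ell}$ and $Kn^{-1/2}Z_{I_\ell}'w_{I_\ell}$ over $\ell$. With $\delta=n^{-1/8}$, we have $\theta\le Cq^{5/2}n^{-1/8}\to0$. The coupled vector has the form $(G_{I_\ell}^{1/2}E_\ell,G_{I_\ell}^{1/2}W_\ell)_\ell$. Finally, $\bar\varepsilon_T$ is $G_T^{-1}$ times the average of its fold components, and similarly for $\bar w_F$. ∎

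The full-sample, training and validation noises are therefore approximated by
$$y_0=E_{[n]}-W_{[n]},\qquad y_\ell=E_{T_\ell}-W_{F_\ell},\qquad z_\ell=E_{I_\ell}-W_{F_\ell'}.$$
All have norm at most $C\sqrt N$ wpa1, and $y_0\sim N(0,\sigma_u^2I)$. Covariances between averages over $T$ and over $F$ carry the factor $n|T\cap F|/(|T||F|)$. Per coordinate, this gives:

| | Plug-in | Nested | Separate |
|---|---|---|---|
| $\sigma_y^2=\mathrm{Var}(y_\ell)$ | $\sigma_u^2+\frac{\sigma_\varepsilon^2}{K-1}$ | $\frac K{K-1}\sigma_u^2$ | $\frac K{K-1}\sigma_u^2$ |
| $\mathrm{Cov}(y_\ell,z_\ell)$ | $\sigma_u^2-\sigma_\varepsilon^2$ | $-\frac K{K-1}\mathrm{Cov}(u_i,w_i)$ | $0$ |

Hence, in every scheme,
$$z_\ell=\rho y_\ell+\xi_\ell,\qquad\sigma_y>\sigma_u,\qquad\sum_{\ell=1}^Kz_\ell=\sum_{\ell=1}^Ky_\ell,\tag{2}$$
where $\xi_\ell$ is an isotropic Gaussian vector independent of $y_\ell$.

### The limit problem

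For $x\in\mathbb R^m$, let $\mathrm{pen}(x)=\|x\|_\gamma^\gamma$ for BRIDGE. For adaptive LASSO, let $\mathrm{pen}(x)=\sum_j|x_j|/|H_j'y|$, where $H=B(B'B)^{-1}$. Under (B.1), $H$ has singular values in $[c,C]$, and $H_j'B_j=1$. Define
$$\Gamma_\mu(x;y)=y'Bx-\tfrac12\|Bx\|^2-\mu\,\mathrm{pen}(x),\qquad g_\mu(y)=\max_x\Gamma_\mu(x;y)\ge0.$$
Choose a maximizer $x$ measurably in $y$, and put $f=f_\mu(y)=Bx$ and $\pi=\pi_\mu(y)=\mu\,\mathrm{pen}(x)$.

In (3) and (4), read $\gamma=1$ and $\rho_\gamma=0$ for adaptive LASSO. Differentiating $\Gamma_\mu(sx;y)$ at $s=1$ gives $y'f=\|f\|^2+\gamma\pi$. Therefore
$$\|f\|^2=2g_\mu+2(1-\gamma)\pi,\qquad y'f=2g_\mu+(2-\gamma)\pi,\tag{3}$$
and
$$\|f\|^2-2\rho\,y'f=2(1-2\rho)g_\mu+2(2-\gamma)(\rho_\gamma-\rho)\pi.\tag{4}$$
These identities hold for every matrix $B$. Evaluating $\Gamma_{\mu'}$ at the same $x$ also gives
$$g_{\mu'}\ge g_\mu-(\mu'/\mu-1)\pi_\mu\qquad\text{for all }\mu'>0.\tag{5}$$

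Define the entry level
$$\mu^*(y)=\sup_{x\neq0}\frac{y'Bx-\frac12\|Bx\|^2}{\mathrm{pen}(x)}.$$
Then $f_\mu=0$ for $\mu>\mu^*$ and $f_\mu\ne0$ for $\mu<\mu^*$. For adaptive LASSO, $\mu^*(y)=\max_j|B_j'y||H_j'y|$. For BRIDGE, optimizing over the scale of $x$ gives
$$\mu^*(y)=\frac{c_\gamma}2\,\nu(y)^{2-\gamma},\qquad\nu(y)=\sup_{Bx\ne0}\frac{|y'Bx|}{\|Bx\|^{2\rho_\gamma}\|x\|_\gamma^{1-2\rho_\gamma}},\tag{6}$$
where $c_\gamma=\max_{s>0}s^{1-\gamma}(2-s)$. Since $\|Bx\|\le C\|x\|_\gamma$, the function $\nu$ is a seminorm with $\nu(y)\le C\|y\|$. For both methods, it follows that $\mu^*(y_\ell)\le CN$ wpa1 for $0\le\ell\le K$.

BRIDGE is discontinuous in the data, so Lemma 1 does not by itself approximate the fit. The next lemma fills this gap.

**Lemma 2.** *Let $\phi:\mathbb R^q\to[0,\infty]$ satisfy $\phi(0)=0$. Let $y\sim N(0,\sigma^2I_q)$ and $0<\epsilon\le q\sigma^2$. The diameter of the set of $\epsilon$-minimizers of $x\mapsto\frac12\|y-x\|^2+\phi(x)$ is bounded by a random variable with mean at most $6\sqrt{q\epsilon}$.*

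**Proof.** The function $\Phi(y)=\sup_x\{y'x-\frac12\|x\|^2-\phi(x)\}$ is convex, and $0\le\Phi(y)\le\frac12\|y\|^2$. An $\epsilon$-minimizer $x$ satisfies $\Phi(y+v)\ge\Phi(y)+v'x-\epsilon$ for all $v$. For two of them, $x$ and $\bar x$, and any $s>0$ and $e\in\mathbb R^q$, this gives
$$s|e'(x-\bar x)|\le\Phi(y+se)+\Phi(y-se)-2\Phi(y)+2\epsilon.$$
Average over an independent $e\sim N(0,I)$, using $E|e'v|\ge\frac23\|v\|$. The diameter is then at most
$$3s^{-1}\{E_e\Phi(y+se)-\Phi(y)+\epsilon\}.$$

Take $s=\sqrt{\epsilon/q}$. The vector $y+se$ has the law of $ry$, where $r=(1+s^2/\sigma^2)^{1/2}\le2$. By convexity,
$$\Phi(ry)-\Phi(y)\le(r-1)\Phi(2y)\le s^2\|y\|^2/\sigma^2.$$
The mean of the bound is therefore at most $3(sq+\epsilon/s)=6\sqrt{q\epsilon}$. ∎

Let $\lambda^\circ$ be the first grid point with $\mu>N^3$. Note that $\tau$ is negligible for all $\lambda\le\lambda^\circ$.

**Lemma 3.** *Assume (A.1–A.4), together with (C.1) for BRIDGE or (B.1) for adaptive LASSO. There are a deterministic moderate vector $d$ in the range of $P$ and a deterministic negligible $\epsilon_n$ such that the following hold wpa1. They hold at every grid point and for each of the $K+1$ fits $\hat h$, with $y$ the corresponding vector among $y_0,\dots,y_K$.*

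1. *If $\tau\le N$, then $\|\hat h\|_1$ is moderate and $\alpha\hat h-\{Py-\tau d+f_\mu(y)\}$ is negligible.*
2. *If $\mu\le N^3$, then $\Gamma_\mu(\hat h_{S^c};y)\ge g_\mu(y)-\epsilon_n$. If $\mu>N^3$ and $\tau\le N$, then $\hat h_{S^c}=0$ and $f_\mu(y)=0$.*
3. *The selected value satisfies $\hat\tau\le N$. Uniformly over $\tau\le N$, with $f_\ell=f_\mu(y_\ell)$,*
$$CV(\lambda)-CV(\lambda^\circ)=K\tau^2\|d\|^2+\sum_{\ell=1}^K\Delta_\ell+o(1),\tag{7}$$
*where $\Delta_\ell=\|f_\ell\|^2-2\rho\,y_\ell'f_\ell-2\xi_\ell'f_\ell$.*

**Proof.** Steps 1–4 treat BRIDGE. Put $t=\mu^{1/(2-\gamma)}$.

*Step 1: preliminary bounds.* The fit minimizes
$$\tilde J(h)=\tfrac12\|\tilde y-\tilde Ah\|^2+R(h_S)+\mu\|h_{S^c}\|_\gamma^\gamma,$$
where
$$R(h_S)=\mu\big(\|\sqrt n\beta_{0S}+h_S\|_\gamma^\gamma-\|\sqrt n\beta_{0S}\|_\gamma^\gamma\big)\ge-\mu\|h_S\|_\gamma^\gamma.$$
If $\|h_S\|_\infty\le b_0\sqrt n/2$, then $|R|\le C\tau\|h_S\|_1$. In that case the gradient of $R$ is $\tau\psi(b_S)$, with $\psi_j(b_S)=\gamma\,\mathrm{sgn}(b_j)|b_j|^{\gamma-1}$.

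Rearrange (C.1) and use $\|(\tilde A-\alpha)h\|\le\max_j\|\tilde A_j-\alpha_j\|\,\|h\|_\gamma$. This gives
$$c\|h\|_\gamma^\gamma\le\|h_{S^c}\|_\gamma^\gamma-\|h_S\|_\gamma^\gamma+Ck\|\tilde Ah\|^\gamma.$$
The inequality $\tilde J(\hat h)\le\tilde J(0)$ now yields
$$\tfrac14\|\tilde A\hat h\|^2+c\mu\|\hat h\|_\gamma^\gamma\le\|\tilde y\|^2+Ck\mu\|\tilde A\hat h\|^\gamma.$$
Since $\mu\ge1/q$, and $k\le q$ by (C.1), there is $L$ such that
$$\|\tilde A\hat h\|\le N^L(1+t),\qquad\|\hat h\|_1\le N^L(1+\|\tilde A\hat h\|).\tag{8}$$

At a nonzero coordinate $j\notin S$, the second-order condition is $\|\tilde A_j\|^2\ge\mu\gamma(1-\gamma)|\hat h_j|^{\gamma-2}$, as in Chen, Xu and Ye (2010). Hence
$$\hat h_{S^c}\ne0\quad\Longrightarrow\quad\mu\|\hat h_{S^c}\|_\gamma^\gamma\ge ct^2.\tag{9}$$
The same argument applies to maximizers of $\Gamma_\mu$.

*Step 2: $\mu\le N^3$.* By (8), $\|\hat h\|_1$ is moderate. Let $h^*$ minimize
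$$J(h)=\tfrac12\|y-\alpha h\|^2+\mu\,\mathrm{pen}(h_{S^c}).$$
Then $\|h^*\|_1$ is also moderate, by $J(h^*)\le J(0)$ and (C.1). Since $\tau$ is negligible, Lemma 1 shows that $\tilde J-J$ is negligible at both points. Thus $J(\hat h)\le\min J+\epsilon_n$.

Minimizing $J$ over $h_S$ leaves $\frac12\|(I-P)y\|^2-\Gamma_\mu(h_{S^c};y)$. This proves the first claim of part 2, and shows that we may take $\alpha h^*=Py+f_\mu(y)$.

Apply Lemma 2 with $\phi(x)=\inf\{\mu\|h_{S^c}\|_\gamma^\gamma:\alpha h=x\}$. There are $O(N)$ grid points. By Markov's inequality, $\|\alpha\hat h-\alpha h^*\|\le N^2\sqrt{q\epsilon_n}$ at all of them wpa1. This proves part 1 in this range, because $\tau d$ is negligible for any moderate $d$.

*Step 3: $\mu>N^3$ and $\tau\le N$.* Here $f_\mu(y)=0$ because $\mu>\mu^*(y)$. Also $N^{3/2}\le t\le Nn^{1/4}$, so $\|\hat h\|_1/\sqrt n$ is negligible by (8). Since $\tau=t(t/\sqrt n)^{1-\gamma}$, we have $|R(\hat h_S)|=o(t^2)$. Therefore
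$$\mu\|\hat h_{S^c}\|_\gamma^\gamma\le\tfrac12\|\tilde y\|^2+|R(\hat h_S)|=o(t^2),$$
and (9) gives $\hat h_{S^c}=0$.

The first-order condition is then
$$\tilde A_S'\tilde A_S\hat h_S=\tilde A_S'\tilde y-\tau\psi(\beta_{0S}+\hat h_S/\sqrt n).$$
By (C.1), $\Sigma_S^{-1}$ is moderate. Hence $\hat h_S$ is moderate, and part 1 holds with $d=\alpha_S\Sigma_S^{-1}\psi(\beta_{0S})$.

*Step 4: the criterion.* Let $\tau\le N$, and drop the constants in Lemma 1. By part 1, the $\ell$th validation loss differs negligibly from
$$\|P(z_\ell-y_\ell)+\tau d\|^2+\|(I-P)z_\ell-f_\ell\|^2.$$
By (2), the terms linear in $\tau$ cancel in the sum over $\ell$. This proves (7). It also shows that the total loss at $\lambda^\circ$ is at most $CN$.

Now let $\tau>N$. If $\|\hat h_S\|_\infty\le b_0\sqrt n/2$, the first-order condition in any relevant coordinate gives $\|\tilde y-\tilde A\hat h\|\ge c\tau$. Otherwise, the second bound in (8) gives $\|\tilde A\hat h\|\ge N$. In both cases $\|\tilde A\hat h\|\ge cN$.

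By the same bound, replacing $\tilde A$ with the validation matrix changes $\tilde A\hat h$ by $o(\|\tilde A\hat h\|)$. The validation loss is thus at least $cN^2$, so $\hat\tau\le N$.

*Step 5: adaptive LASSO.* Under (B.1), $p\le q$, so $\tilde A-\alpha$ is negligible in spectral norm. Thus $\tilde\beta_S-\beta_{0S}$ and $\sqrt n\tilde\beta_{S^c}-H'y$ are negligible. A union bound gives $\min_j|H_j'y|\ge N^{-2}$ wpa1. The actual penalty on $S^c$ therefore equals $\mu\,\mathrm{pen}(h_{S^c})$ up to a negligible relative error.

The centered penalty on $S$ satisfies $|R|\le C\tau\|h_S\|_1$ everywhere. For $\tau\le N$, comparison with $h=0$ shows that $\|\hat h\|\le CN^{3/2}$ and that the penalty on $S^c$ is moderate. Step 2 now applies, with the strong convexity bound $\frac12\|\alpha(\hat h-h^*)\|^2\le J(\hat h)-J(h^*)$ in place of Lemma 2.

A nonzero $\hat h_j$ with $j\notin S$ requires
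$$\sqrt n|\tilde\beta_j|\,|\tilde A_j'(\tilde y-\tilde A\hat h)|=\mu.\tag{10}$$
For $\tau\le N$, the left side is at most $CN^2$. Hence $\hat h_{S^c}=0$ in the range of Step 3, and the rest of that step holds with $d=\alpha_S\Sigma_S^{-1}(1/\beta_{0j})_{j\in S}$. Step 4 is unchanged, since (B.1) implies the second bound in (8). ∎

Conditioning on $y_\ell$ and taking a union bound over the grid gives, wpa1,
$$|\xi_\ell'f_\mu(y_\ell)|\le\zeta_n\|f_\mu(y_\ell)\|\quad\text{for all folds and grid points},\tag{11}$$
where $\zeta_n=C\sqrt{\log\log n}$.

Part 2 of the next lemma says that a penalty which removes the training noise also removes the smaller full-sample noise. Nason (1996) noted the mismatch between training and full-sample thresholds for wavelets.

**Lemma 4.** *Under the assumptions of Section 4 for BRIDGE, and of Section 5 for adaptive LASSO, the following hold wpa1.*

1. *For BRIDGE, every $f_\mu(y_\ell)$ is zero or has norm at least $c\omega_n$.*
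2. *For both methods, $\mu^*(y_1)\ge(1+c)\mu^*(y_0)$. Also $\mu^*(y_0)\ge c\omega_n^{2-\gamma}$ for BRIDGE, and $\mu^*(y_0)\ge c\log m$ for adaptive LASSO.*

**Proof.** For part 1, concentration gives $M=\max_j|B_j'y_\ell|\ge c\omega_n$ wpa1. Trying a single coordinate of size $cM$ gives $g_\mu\ge cM^2-Ct^{2-\gamma}M^\gamma$. If $f\ne0$, then $\pi\ge ct^2$ by (9). Whatever the ratio $t/M$, one of $g_\mu$ and $\pi$ is at least $cM^2$. Now use (3).

For part 2, first consider BRIDGE. The seminorm $\nu$ in (6) is $C$-Lipschitz and satisfies $\nu(y)\ge c\max_j|B_j'y|$. Hence $E\nu(e)\ge c\omega_n\to\infty$, and $\nu(e)/E\nu(e)\to1$ in probability. It follows that $\nu(y_1)/\nu(y_0)\to\sigma_y/\sigma_u>1$ in probability.

For adaptive LASSO, put $s=c\sqrt{\log m}$ and $\chi(x)=\min\{1,(x-s)_+\}$. Consider
$$V=\sum_j\chi(B_j'e)\chi(H_j'e).$$
The normal variables $B_j'e$ and $H_j'e$ are positively correlated. The probability that both exceed $s+1$ is therefore at least the product of the marginal probabilities. For small $c$, this gives $EV\ge m^{3/4}$. Poincaré's inequality gives $\mathrm{Var}\,V\le Cm$. Hence $V>0$ wpa1, and so $\mu^*(e)\ge s^2$.

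Next, truncate both factors in $\max_j|B_j'e||H_j'e|$ at $C\sqrt{\log m}$. This changes nothing wpa1 and produces a $C\sqrt{\log m}$-Lipschitz function. Thus $\mu^*(e)=L_n+O_p(\sqrt{\log m})$ for a deterministic $L_n\ge c\log m$. By homogeneity, $\mu^*(y_1)/\mu^*(y_0)\to\sigma_y^2/\sigma_u^2>1$ in probability. ∎

The inequalities in the remaining proofs hold wpa1.

### Proof of Theorems 3.1 and 4.1

It suffices to prove Theorem 4.1. Since $\rho_\gamma\le1/2$, (3) gives $0\le2\rho_\gamma\,y'f\le\|f\|^2$. By (11), Lemma 4(1) and $\zeta_n=o(\omega_n)$,
$$\Delta_\ell\ge\Big(1-\frac{\max(\rho,0)}{\rho_\gamma}\Big)\|f_\ell\|^2-2\zeta_n\|f_\ell\|\ge c\|f_\ell\|^2 .$$
Because $CV(\hat\lambda)\le CV(\lambda^\circ)$, (7) and Lemma 4(1) force $\hat\tau\|d\|=o(1)$ and $f_{\hat\mu}(y_\ell)=0$ for every fold. Then $\hat\mu\ge\mu^*(y_1)>\mu^*(y_0)$, so $f_{\hat\mu}(y_0)=0$ as well.

Consider any of the $K+1$ fits. If $\hat\mu>N^3$, then $\hat h_{S^c}=0$ by Lemma 3(2). Otherwise, $B\hat h_{S^c}=(I-P)\alpha\hat h$ is negligible by Lemma 3(1), and Lemma 3(2) gives
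$$\hat\mu\|\hat h_{S^c}\|_\gamma^\gamma\le\epsilon_n+\|y\|\,\|B\hat h_{S^c}\|.$$
The right side is negligible, while $t^2\ge q^{-2}$. By (9), $\hat h_{S^c}=0$ in this case too. The relevant coefficients are nonzero because $\hat h/\sqrt n$ is negligible.

For the final fit, Lemma 3(1) now gives $\|\alpha_S\hat h_S-Py_0\|=o_p(1)$. Take the inner product with $\alpha_S\Sigma_S^{-1}\delta_n$, whose squared norm is $\delta_n'\Sigma_S^{-1}\delta_n$. Since $y_0\sim N(0,\sigma_u^2I)$, the normal limit follows. ∎

### Proof of Theorem 3.2

The argument covers both methods, with $\gamma=1$ in (3) and (4) for adaptive LASSO.

*Step 1: the size of $g_\mu$.* I claim that, for each fixed $\mu\ge1$ and $0\le\ell\le K$,
$$c(\mu)\,m\le g_\mu(y_\ell)\le Ce^{-c\mu}m,\tag{12}$$
where $c(\mu)>0$ and the constants on the right do not depend on $\mu$.

In $\Gamma_\mu$, replace $\|Bx\|^2$ by $\kappa\|x\|^2$, with $\kappa$ an upper or a lower bound on the eigenvalues of $B'B$. This bounds $g_\mu$ on either side by a sum $\sum_j\varphi(B_j'y,H_j'y)$ of one-dimensional maxima. For BRIDGE and adaptive LASSO, respectively,
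$$\varphi(a,b)=\max_s\{sa-\tfrac\kappa2s^2-\mu|s|^\gamma\},\qquad\varphi(a,b)=\frac{(|a|-\mu/|b|)_+^2}{2\kappa}.$$
Both functions have the following properties:

- They lie in $[0,Ca^2]$ and vanish unless $\max(|a|,|b|)\ge c\sqrt\mu$.
- They exceed 1 once $a$ and $b$ exceed a constant that depends on $\mu$.
- They are locally Lipschitz, with gradient bounded by $C(1+|a|^3)$.

The two arguments are jointly normal and positively correlated, with variances in $[c,C]$. By the first two properties, each term has mean between $c(\mu)$ and $Ce^{-c\mu}$. By the third, Poincaré's inequality and $\|B\|,\|H\|\le C$, each sum has variance $O(m)$. This proves (12).

*Step 2: a small penalty does well.* Let $\bar g_\mu$ and $\bar\pi_\mu$ be the sums of $g_\mu(y_\ell)$ and $\pi_\mu(y_\ell)$ over the $K$ folds. Put $\theta=(2-\gamma)(\rho-\rho_\gamma)>0$. I claim that, for a large constant $\mu_1$, some grid point $\mu\in[1,\mu_1]$ satisfies $\theta\bar\pi_\mu\ge2\bar g_\mu$.

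Suppose not. Since $a_n\to1$, (5) gives, at each grid point in this interval,
$$\bar g_{a_n\mu}\ge\{1-2(a_n-1)/\theta\}\,\bar g_\mu\ge a_n^{-3/\theta}\,\bar g_\mu .$$
Iterating, and using that $\bar g_\mu$ is nonincreasing, gives $\bar g_{\mu_1}\ge(2\mu_1)^{-3/\theta}\bar g_2$. For large $\mu_1$, this contradicts the exponential decay in (12).

At the grid point just found, the sum of (4) over the folds is at most
$$2\bar g_\mu-2\theta\bar\pi_\mu\le-2\bar g_\mu\le-2\bar g_{\mu_1}.$$
At every grid point, $f_\ell$ lies in the $m$-dimensional range of $B$, and $\|f_\ell\|^2\le y_\ell'f_\ell$. Hence $\|f_\ell\|\le C\sqrt m$, and (11) gives $|\xi_\ell'f_\ell|=o(m)$. By (7) and (12), there is $c_1>0$ with
$$CV(\hat\lambda)-CV(\lambda^\circ)\le-c_1m.$$

*Step 3: large penalties do not.* By (3) and (5), $y'f_\mu\le4g_{\mu/2}$. At grid points with $\mu\ge\mu_2$ and $\tau\le N$, the right side of (7) is therefore at least $-8\rho\,\bar g_{\mu_2/2}-o(m)$. By (12), this exceeds $-c_1m$ when $\mu_2$ is a large constant. Hence $\hat\mu\le\mu_2$.

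*Step 4: the final fit.* Let $x=\sqrt n\hat\beta_{S^c}$ and $U=\hat S\setminus S$. Lemma 3(2) and (12) give
$$\Gamma_{\hat\mu}(x;y_0)\ge g_{\mu_2}(y_0)-\epsilon_n\ge cm.$$
Since $\|Bx\|^2\ge c\|x\|^2$,
$$cm\le C\sum_{j\in U}(B_j'y_0)^2\le C|U|^{1/2}\|B'y_0\|_4^2 .$$
By concentration, $\|B'y_0\|_4\le Cm^{1/4}$, so $|U|\ge cm$. Finally, $cm\le y_0'Bx\le C\sqrt m\,\|x\|$, which gives $\|x\|^2\ge cm$. ∎

### Proof of Theorem 4.2

Let $\bar\mu=\max_{1\le\ell\le K}\mu^*(y_\ell)$. It diverges by Lemma 4 and is at most $CN$. Let $\mu$ be the largest grid point strictly below $\bar\mu$. Then some $f_\ell$ is nonzero.

By the definition of $\mu^*$, every fold satisfies $g_\mu\le(\bar\mu/\mu-1)\pi_\mu\le(a_n-1)\pi_\mu$. Since $a_n\to1$ and $\rho>\rho_\gamma$, (3) and (4) give
$$\|f_\ell\|^2-2\rho\,y_\ell'f_\ell\le-c\|f_\ell\|^2.$$
By (11) and Lemma 4(1), $\sum_\ell\Delta_\ell\le-c\omega_n^2$. As $\tau d$ is negligible at this grid point, (7) gives $CV(\hat\lambda)-CV(\lambda^\circ)\le-c\omega_n^2$.

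Applying (7) at $\hat\lambda$, some $f_{\hat\mu}(y_\ell)$ must be nonzero, and so has norm at least $c\omega_n$. By Lemma 3(1), that training fit has $B\hat h_{S^c}\ne0$. ∎

### Proof of Theorem 5.1

The case $\rho>0$ was covered in the proof of Theorem 3.2. Let $\rho\le0$. By (3) and (11),
$$\Delta_\ell\ge\|f_\ell\|^2-2\zeta_n\|f_\ell\|\ge-\zeta_n^2.$$
Hence (7) gives $\|f_1\|\le C\zeta_n$ at $\hat\lambda$.

The optimality conditions of the limit problem give $\hat\mu\ge|H_j'y_1|\,|B_j'(y_1-f_1)|$ for all $j$. Since $\max_j|H_j'y_1|\le C\sqrt{\log m}$, assumption (B.2) and Lemma 4(2) yield
$$\hat\mu\ge\mu^*(y_1)-o(\log m)\ge(1+c)\mu^*(y_0).$$

Suppose first that $\hat\mu\le N^3$. Then $\hat\tau d$ is negligible and $f_{\hat\mu}(y_0)=0$. By Lemma 3(1), the residual $\tilde y-\tilde A\hat h$ of the final fit differs negligibly from $(I-P)y_0$. The left side of (10) is thus at most $\mu^*(y_0)+o(1)<\hat\mu$, and so $\hat h_{S^c}=0$.

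If instead $\hat\mu>N^3$, Lemma 3(2) gives $\hat h_{S^c}=0$ and $\Delta_\ell=0$ for all $\ell$. Then (7) gives $\hat\tau\|d\|=o(1)$.

In both cases $\hat S=S$ and $\|\alpha_S\hat h_S-Py_0\|=o_p(1)$. The normal limit follows as for BRIDGE. ∎

### Proof of Proposition 6.1

By parts 1 and 3 of Lemma 3, $\|\hat\beta-\beta_0\|_1$ is negligible for every $\rho$. The largest column norm of $n^{-1/2}X$ is moderate, so $n^{-1/2}\|\hat u-u\|$ is negligible. The same holds for
$$n^{-1/2}\|\hat\varepsilon-\varepsilon\|=\|\hat\alpha_{[n]}\hat\beta-\alpha\beta_0\|.$$
The law of large numbers completes the proof. ∎
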